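\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\boldsymbol{E}}
\newcommand{\qedbox}{\hfill$\square$}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of the PAC-Bayesian Optimization Theorem for\\ Multilayer Perceptrons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the main theorem of Lan, Guo and Barner: for Multilayer Perceptrons (MLPs), minimizing the cross entropy performs Bayesian variational inference and hence minimizes the PAC-Bayesian objective.
The proof has two steps: (i) one inequality bounds the variational objective by the training loss, and (ii) Bayes' rule transfers the bound to the PAC-Bayesian objective.
It covers the one-hot posterior and its relaxation, applies to every architecture, and replaces the original limiting argument by an explicit estimate.
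Finally, we show by examples which stronger readings of the theorem fail. In particular, the risk bound originally deduced from it is false.
\end{abstract}

\section{Introduction}

A classifier can be fitted to a sample by minimizing any of three objectives: (i) the cross entropy, which is used in practice; (ii) the KL-divergence to a Bayesian posterior, which defines variational inference \cite{jordan}; and (iii) the empirical risk plus the KL-divergence to a prior, which controls PAC-Bayesian bounds \cite{mcallester,catoni}.
The link between the last two is classical \cite{catoni,germain}.
The main theorem of Lan \textit{et al.}\ \cite[Theorem 4]{lan} adds the first: for MLPs, minimizing (i) leads to minimizing (ii), and therefore (iii).

Their proof, the only one we know, takes a long route.
It attaches a Gibbs distribution to every layer, marginalizes the hidden layers, and writes the loss as a forward KL-divergence.
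It then reverses the divergence at the cost of a correction term, and studies the pieces of that term in a double limit.
Last, it applies the identity for the Evidence Lower Bound (ELBO).

In this paper, we keep the standard ELBO identity and replace everything before it by a one-line estimate.
We bound the reverse divergence directly, using only the nonnegativity of entropy and $1-u\le-\log u$.
No model of the hidden layers, forward divergence or correction term is needed.
The whole proof consists of Formulas \ref{line1} and \ref{line2}, and it invokes no outside theorem.

The original theorem is written with informal arrows between minimization problems.
We prove it in both senses that occur in \cite{lan}: for exact minimizers when the posterior is one-hot, and for vanishing loss when the posterior is relaxed.
It is a theorem about optimization.
We do not prove that it bounds the test risk of the trained network, as \cite[Corollary 2]{lan} goes on to assert, because Section \ref{examples} refutes that assertion.

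\section{PAC-Bayesian Theory}

Let $\mathcal{S}=\{(x_i,y_i)\}_{i=1}^n\sim\mathcal{D}^n$ have labels in $\mathcal{Y}=\{1,\dots,L\}$, where $L\ge2$.
For a hypothesis $h:\mathcal{X}\to\mathcal{Y}$ and a loss $\ell$, write $\hat{\mathcal{L}}^\ell_{\mathcal{S}}(h)$ and $\mathcal{L}^\ell_{\mathcal{D}}(h)$ for the mean loss on $\mathcal{S}$ and on $\mathcal{D}$.
We use the conventions $\log(1/0)=\infty$ and $0\cdot\infty=0$.
The following result explains where the PAC-Bayesian objective comes from. We use it only in Corollary 2, after the main proof is complete.

\paragraph{Theorem 1:} the PAC-Bayesian bound (Catoni \cite{catoni}, as stated in \cite[Theorem 1]{germain} and rescaled).

Fix a loss with values in $[0,b]$, $b>0$, a prior $\Pi$ on hypotheses that does not depend on $\mathcal{S}$, and $\delta\in(0,1]$.
With probability at least $1-\delta$, every distribution $R$ on hypotheses satisfies
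\begin{equation}
\E_{h\sim R}\mathcal{L}^\ell_{\mathcal{D}}(h)\le\frac{b}{1-e^{-b}}\Big\{1-\delta^{1/n}\exp\Big(-\frac1n\big(n\E_{h\sim R}\hat{\mathcal{L}}^\ell_{\mathcal{S}}(h)+\KL[R\|\Pi]\big)\Big)\Big\}.
\end{equation}

Lan \textit{et al.}\ minimize the expression in the exponent, with all distributions placed on the vector $f=(h(x_1),\dots,h(x_n))\in\mathcal{Y}^n$.
Their model has a prior $\pi(f)$ and a likelihood $w(f)=\prod_iP(y_i|f_i,x_i)\in[0,1]$ of the observed labels.
Its evidence and its posterior are
\begin{equation}
\label{bayes}
Z=\sum_f\pi(f)w(f)>0,\qquad P^*(f)=\frac{\pi(f)w(f)}{Z}.
\end{equation}
In their notation, $\pi=P^*_{\mathcal{S}_x}(F_Y|X)$, $w=P_{\mathcal{S}}(Y|F_Y,X)$, $Z=P_{\mathcal{S}}(Y|X)$ and $P^*=P^*_{\mathcal{S}}(F_Y|X,Y)$.
As in their proof, the loss of a hypothesis is $n\hat{\mathcal{L}}^\ell_{\mathcal{S}}(h)=-\log w(f)$.
For a distribution $\rho$ on $\mathcal{Y}^n$, the variational and PAC-Bayesian objectives are thus
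\begin{equation}
V(\rho)=\KL[\rho\|P^*],\qquad J(\rho)=\E_{f\sim\rho}[-\log w(f)]+\KL[\rho\|\pi],
\end{equation}
and the ELBO is by definition $-J(\rho)$.

We also adopt their assumption on the posterior:
\begin{equation}
\label{posterior}
P^*(f)=\prod_{i=1}^np_i(f_i),\qquad
p_i(l)=\begin{cases}a:=1-(L-1)\varepsilon&\text{if }l=y_i,\\ \varepsilon&\text{if }l\ne y_i,\end{cases}
\qquad 0\le\varepsilon\le\frac1L.
\end{equation}
The case $\varepsilon=0$ is the one-hot posterior of \cite[Section 2]{lan}, namely the point mass $\boldsymbol{1}_y$ at $y=(y_1,\dots,y_n)$.
The case $\varepsilon>0$ is the relaxation with which their proof works \cite[Appendix D]{lan}.

\section{Variational Inference for Multilayer Perceptrons}

In this section, we bound the variational objective by the cross entropy. All we need from an MLP is that its output is a probability vector.

\paragraph{Definition 1:} a classifier and its cross entropy.

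A \emph{classifier} is a product distribution $Q(f)=\prod_iq_i(f_i)$ on $\mathcal{Y}^n$.
Its total cross entropy on $\mathcal{S}$ is
\begin{equation}
C(Q)=-\sum_{i=1}^n\log u_i,\qquad\text{where }u_i=q_i(y_i).
\end{equation}
For an MLP, $q_i$ is the softmax output at $x_i$. Then $Q$ is the distribution $Q_{\mathcal{S}_x}(F_Y|X)$ of \cite{lan}, and $C(Q)/n$ is the training loss.

\paragraph{Theorem 2:} every classifier $Q$ satisfies
\begin{equation}
\label{key}
V(Q)\le C(Q)\log\frac1\varepsilon+n\log\frac1a,
\end{equation}
with equality if $\varepsilon=0$.

\textit{Proof:} if $\varepsilon=0$, both sides are $0$ at $Q=\boldsymbol{1}_y$ and $\infty$ at every other $Q$.
If $\varepsilon>0$, we use first $Q(f)\le1$, and then $1-u_i\le-\log u_i$ and $u_i\le1$:
\begin{equation}
\label{line1}
V(Q)\le\E_{f\sim Q}\log\frac1{P^*(f)}
=\sum_{i=1}^n\Big[(1-u_i)\log\frac1\varepsilon+u_i\log\frac1a\Big]
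\le C(Q)\log\frac1\varepsilon+n\log\frac1a.
\end{equation}
\qedbox

\section{PAC-Bayesian Optimization for Multilayer Perceptrons}

In this section, we deduce the main theorem. We then add two corollaries, which play no part in its proof.

\paragraph{Theorem 3} (Lan \textit{et al.}\ \cite[Theorem 4]{lan}, with a rate)\textbf{:} for every sample and every family $\mathcal{Q}$ of classifiers, such as those of an MLP or their closure,
\begin{equation}
\underbrace{\min C}_{\text{cross entropy}}\ \Rightarrow\ \underbrace{\min V}_{\text{variational inference}}\ \Leftrightarrow\ \underbrace{\min J}_{\text{PAC-Bayesian optimization}}
\end{equation}
in the following senses.
\begin{enumerate}
\item[(i)] Every distribution $\rho$ on $\mathcal{Y}^n$ satisfies $J(\rho)-J^*=V(\rho)$, where $J^*=-\log Z$ is the minimum of $J$ over all distributions.
So minimizing $V$, minimizing $J$ and maximizing the ELBO are the same problem on any family.
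\item[(ii)] For the one-hot posterior,
\begin{equation}
\argmin_{\mathcal{Q}}C\ \subseteq\ \argmin_{\mathcal{Q}}V\ =\ \argmin_{\mathcal{Q}}J.
\end{equation}
If $\mathcal{Q}$ contains a classifier of zero loss, then all three sets equal $\{\boldsymbol{1}_y\}$ and $J(\boldsymbol{1}_y)=J^*$.
\item[(iii)] For the relaxed posterior, every $Q\in\mathcal{Q}$ satisfies
\begin{equation}
\label{rate}
0\le J(Q)-J^*=V(Q)\le C(Q)\log\frac1\varepsilon-n\log[1-(L-1)\varepsilon].
\end{equation}
In particular, $V(Q)$ and $J(Q)-J^*$ tend to zero when $C(Q)\to0$ and then $\varepsilon\to0$, uniformly over the priors and likelihoods satisfying Equation \ref{posterior}.
\end{enumerate}

\textit{Proof:} since $\pi w=ZP^*$,
\begin{equation}
\label{line2}
J(\rho)=\E_{f\sim\rho}\log\frac{\rho(f)}{\pi(f)w(f)}=V(\rho)-\log Z,
\end{equation}
where all three expressions are infinite if $\rho$ gives mass to a zero of $\pi w$.
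As $V\ge0=V(P^*)$, this proves (i).
For $\varepsilon=0$, Theorem 2 says that $V=\infty\cdot C$. This is a nondecreasing function of $C$, and both vanish only at $\boldsymbol{1}_y$, which gives (ii).
For $\varepsilon>0$, Theorem 2 and (i) give (iii).
\qedbox

\medskip
A softmax with finite weights never equals $\boldsymbol{1}_y$, so the one-hot posterior gives it $V=J=\infty$.
Part (ii) is therefore informative only for families that include the zero-loss limit.
This degeneracy belongs to the original statement, and it is the reason for the relaxation in \cite{lan}.
Part (iii) treats finite weights, and its double limit is the one taken there.
The correction term of \cite{lan}, summed over the sample, is $C-V$. Its convergence to zero is now a consequence, since both $C$ and $V$ tend to zero.

\paragraph{Corollary 1:} fix $\mathcal{S}$, and consider any sequence of classifiers and relaxed posteriors with $\varepsilon\to0$.
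Then $V(Q)\to0$ if and only if $C(Q)\log(1/\varepsilon)\to0$.

\textit{Proof:} sufficiency follows from Formula \ref{rate}.
Conversely, let $V(Q)\to0$, let $s=\sum_i(1-u_i)$, and let $H(Q)\le n\log L$ be the entropy of $Q$.
The middle expression in Formula \ref{line1} equals $V(Q)+H(Q)$, so $s\log(1/\varepsilon)\le V(Q)+H(Q)$.
Hence $s\to0$, thus $Q\to\boldsymbol{1}_y$ and $H(Q)\to0$.
The same inequality now gives $s\log(1/\varepsilon)\to0$, and $C(Q)\le2s$ as soon as every $u_i\ge1/2$.
\qedbox

\medskip
To obtain a risk bound from $J$, one must say how a distribution on $\mathcal{Y}^n$ predicts outside the sample.
Following Seeger \cite{seeger}, we let the prior do so.

\paragraph{Corollary 2:} a generalization bound for the extension of $Q$ by the prior.

In Theorem 1, suppose that $\ell(h,x,y)=-\log P(y|h(x),x)\in[0,b]$, and let $\pi$ be the law of $f(h)=(h(x_1),\dots,h(x_n))$ under $\Pi$.
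For a classifier $Q\ll\pi$, let $R_Q$ draw $f\sim Q$ and then draw $h$ from $\Pi$ conditioned on $f(h)=f$.
With probability at least $1-\delta$, every such $Q$ satisfies
\begin{equation}
\E_{h\sim R_Q}\mathcal{L}^\ell_{\mathcal{D}}(h)\le\frac{b}{1-e^{-b}}\big\{1-(\delta Z)^{1/n}e^{-V(Q)/n}\big\}.
\end{equation}
On samples for which Equation \ref{posterior} holds with $\varepsilon>0$, we may replace $e^{-V(Q)/n}$ by $a\,\varepsilon^{C(Q)/n}$.

\textit{Proof:} the density of $R_Q$ with respect to $\Pi$ is $Q(f(h))/\pi(f(h))$, and $f(h)$ has law $Q$ under $R_Q$.
Hence $n\E_{h\sim R_Q}\hat{\mathcal{L}}^\ell_{\mathcal{S}}(h)+\KL[R_Q\|\Pi]=J(Q)$.
Apply Theorem 1 and Equation \ref{line2}, which needs only Equation \ref{bayes}.
The last sentence follows from Theorem 2.
\qedbox

\section{Counterexamples}
\label{examples}

In this section, we rule out three other readings of the main theorem: (i) exact minimizers for a fixed relaxation, (ii) the loss of the network in place of the loss of a hypothesis, and (iii) a risk bound for the network itself. All examples have $L=2$.

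\medskip
\noindent\textbf{For a fixed $\varepsilon>0$, the exact minimizers can differ.}

Take $x_1=x_2=x_3$ with labels $(1,1,2)$, a uniform $\pi$, and $w(f)=\prod_ip_i(f_i)$, so that Equation \ref{posterior} holds.
Through its output bias, an MLP can give label $1$ any probability $q\in(0,1)$.
The loss $C=-2\log q-\log(1-q)$ is minimal at $q=2/3$, whereas
\begin{equation}
\frac{dV}{dq}=3\log\frac q{1-q}-\log\frac{1-\varepsilon}{\varepsilon}
\end{equation}
is negative at $q=2/3$ for every $0<\varepsilon<1/9$.
So part (iii) of Theorem 3 cannot be replaced by an inclusion of minimizers.

\medskip
\noindent\textbf{The loss inside $J$ cannot be replaced by the loss of the network.}

One step of the proof in \cite{lan} identifies the likelihood with the probability that the predictor gives to the observed labels.
For a hypothesis $h:\mathcal{X}\to\mathcal{Y}$, this makes $w(f)$ the indicator of $f=y$, which is covered by the case $\varepsilon=0$.
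Applied to the softmax output instead, it would give the objective $C(Q)+\KL[Q\|\pi]$.
For $n=1$ and a uniform $\pi$, that objective is
\begin{equation}
\log2+(1-u_1)\log\frac{1-u_1}{u_1}.
\end{equation}
It tends to $\log2$ as $C\to0$, but equals $\log2-\frac14\log3$ at $u_1=3/4$.
Minimizing the cross entropy therefore does not minimize it.

\medskip
\noindent\textbf{A small training loss does not bound the risk of the network.}

Corollary 2 of \cite{lan} claims that, with probability at least $1-\delta$, the cross entropy risk of every network is at most
\begin{equation}
\label{false}
\frac{b}{1-e^{-b}}\big\{1-(\delta Z)^{1/n}e^{-C(Q)/n}\big\}.
\end{equation}
A network that memorizes its sample, in the spirit of \cite{zhang}, violates this.
Let $x$ be uniform on the standard basis of $\mathbb{R}^{2n}$, and let the label always be $1$.
With the prior concentrated on the true hypothesis and a noiseless likelihood, $Z=1$.
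Let $v$ be the sum of the distinct training inputs.
Consider the MLP with one neuron in each hidden layer, $z_1=\mathrm{ReLU}(\langle v,x\rangle)$ and $z_2=\mathrm{ReLU}(z_1)$, and with logits $(t(2z_2-1),0)$.

Its training loss is $\log(1+e^{-t})$, which tends to $0$ as $t\to\infty$.
The unseen inputs have probability at least $1/2$, and on them its loss is $\log(1+e^t)\ge t$.
On every sample, the risk thus tends to infinity while Formula \ref{false} stays bounded.
Clipping the loss at $b$ does not help.
The risk is then at least $b/2$ for $t\ge b$, while Formula \ref{false} tends to $b(1-\delta^{1/n})/(1-e^{-b})$, which is below $b/2$ for large $n$.

\section{Conclusions}

The passage from cross entropy minimization to PAC-Bayesian optimization follows from one elementary inequality and Bayes' rule.
The argument uses nothing about the hidden layers, and it bounds the optimality gap at every value of the weights.
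The risk bound that follows concerns a predictor that obeys the prior away from the sample.
A bound for the trained MLP itself requires further information about its behavior on unseen inputs.

\appendix
\section*{Appendix}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Related works on the cross entropy and the PAC-Bayesian objective}

This appendix records the origin of each ingredient.

\medskip
\noindent\textbf{Xinjie Lan \textit{et al.}\ \cite{lan}.}
The main theorem, the model on $\mathcal{Y}^n$, the relaxed posterior and the use of the ELBO for the second arrow are theirs.
Our Theorem 2 takes the place of their Section 3 and Appendices B--D in the proof of the first arrow.

\medskip
\noindent\textbf{Pascal Germain \textit{et al.}\ \cite{germain}.}
For the negative log-likelihood loss, they show that the Bayesian posterior minimizes the PAC-Bayesian objective, with value $-\log Z$.
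Equation \ref{line2} is the standard identity behind this fact \cite{jordan,catoni}, and part (i) of Theorem 3 is not new.
It does not involve the cross entropy $C$ of the variational distribution, so it does not give the first arrow.

\medskip
\noindent\textbf{Yisen Wang \textit{et al.}\ \cite{ywang}.}
In work on noisy labels, they observe that the reverse cross entropy, with $\log0$ replaced by a constant, is proportional to $1-u_i$.
The equality in Formula \ref{line1} is the same computation for the relaxed posterior.
Comparing $1-u_i$ with the cross entropy is also familiar; see, e.g., \cite{kwang}.
Our contribution is to notice that these elementary facts suffice for the first arrow.

\medskip
\noindent\textbf{Igal Sason and Sergio Verd\'u \cite{sason}.}
They compare the two directions of the KL-divergence for general distributions with bounded likelihood ratio, and prove reverse Pinsker inequalities.
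Formula \ref{key} is an estimate of the same kind, but the form of $P^*$ makes the general theory unnecessary.

\medskip
\noindent\textbf{Matthias Seeger \cite{seeger}.}
For Gaussian processes, he uses posteriors that agree with the prior given the values at the training inputs, so that the KL-divergence reduces to those values.
Corollary 2 applies this device to discrete labels.

\end{document}
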